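\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hy}{\mathscr{H}}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Prb}{\mathbb{P}}

\begin{document}

\title{\bf Simultaneously Efficient Consecutive Sequential Tests of Multiple Statistical Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen proved that consecutive probability ratios control the risks of testing $m$ ordered composite hypotheses when the likelihood is unimodal. We construct a consecutive test with the same guarantees and a bounded sample size. For i.i.d.\ data, its efficiency is at least $1-12\eps$ at a chosen point of every hypothesis simultaneously, where $\eps$ is explicit. No moment condition is needed. For a fixed model with positive densities and comparable risks, the excess over the least possible expected sample size is bounded by a power of the risk. This improves on the $o(1)$ of Lorden's theorem. The bound has the best possible order over all models. For any number $m\ge3$ of equally spaced hypotheses with log-concave likelihood and risks $\delta$, the unavoidable worst-case loss of efficiency is of exact order $\sqrt\delta$.
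\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be a finite or infinite sequence of observations whose law depends on $\theta\in\Theta\subseteq\mathbb R$. Points $\theta_1'<\theta_1''\le\theta_2'<\dots\le\theta_{m-1}'<\theta_{m-1}''$ of $\Theta$ are given, and $\theta_0''=-\infty$, $\theta_m'=\infty$. One has to choose among the hypotheses
\[
\Hy_i:\ \theta\in\varTheta_i=\Theta\cap[\theta_i'',\theta_{i+1}'],\qquad i=0,\dots,m-1 .
\]
The intervals $(\theta_j',\theta_j'')$ form the indifference zone. A test $(N,d)$ consists of a stopping time $N\ge1$, almost surely finite for every $\theta$, and the index $d$ of the accepted hypothesis. Randomization is allowed. For levels $\alpha_j,\beta_j\in(0,1)$, let $\Cl$ be the class of tests such that, for $j=1,\dots,m-1$,
\begin{equation}\label{risk}
\Prb_\theta\{d\ge j\}\le\alpha_j\quad(\theta\le\theta_j'),\qquad
\Prb_\theta\{d<j\}\le\beta_j\quad(\theta\ge\theta_j'').
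\end{equation}
Such a test has $\Prb_\theta\{d\ne i\}\le\alpha_{i+1}+\beta_i$ on $\varTheta_i$, where $\alpha_m=\beta_0=0$. Call a test \emph{monotone} if, on the ranges shown in (\ref{risk}), the first probability is non-decreasing in $\theta$ and the second is non-increasing. To measure the cost of sampling, fix design points $\vartheta_i\in\varTheta_i$ and put
\[
n_i^*=\inf\{\E_{\vartheta_i}N:(N,d)\in\Cl\}.
\]
The \emph{efficiency} of a test at $\vartheta_i$ is $n_i^*/\E_{\vartheta_i}N$. Simple hypotheses are the case $\Theta=\{\vartheta_0,\dots,\vartheta_{m-1}\}$, $\theta_j'=\vartheta_{j-1}$, $\theta_j''=\vartheta_j$.

Our starting point is the consecutive sequential probability ratio test (CSPRT) of Chen \cite{Chen}. Write $f_n(\theta)$ for the likelihood of $n$ observations and $\Upsilon_{n,j}=f_n(\theta_j'')/f_n(\theta_j')$. The CSPRT accepts $\Hy_i$ as soon as $\Upsilon_{n,j}\ge1/\alpha_j$ for all $j\le i$ and $\Upsilon_{n,j}\le\beta_j$ for all $j>i$. Chen's main result \cite[Theorem 3]{Chen} states that it terminates and is a monotone member of $\Cl$, provided that the likelihood is unimodal and $\Prb_\theta\{\beta<\Upsilon_{n,j}<1/\alpha\}\to0$ for all $\theta$, all $j$ and all $\alpha,\beta\in(0,1)$. It gives no bound on the sample size.

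For two simple i.i.d.\ hypotheses, Wald's test minimizes both expected sample sizes among tests with no larger risks \cite{WW}. Combinations of Wald's tests for more hypotheses go back to Sobel and Wald \cite{SW} and Armitage \cite{Arm}. Lorden \cite[Theorem 4]{Lor} treated finitely many i.i.d.\ hypotheses whose log-likelihood ratios have finite second moments. He proved that one such combination, the matrix test, minimizes all expected sample sizes to within $o(1)$ as the risks vanish. To our knowledge this remains the most precise simultaneous result for $m\ge3$; see the survey \cite{BT}. First-order results for dependent data are in \cite{DTV,Tar}, and bounded excess for multiple data streams is proved in \cite{LS}. Novikov \cite{Nov} describes tests that exactly minimize a single average sample size.

We strengthen Chen's theorem, and go beyond Lorden's precision, in four ways.
\begin{enumerate}
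\item[(i)] Chen's termination assumption is replaced by a necessary and sufficient one, under which the sample size can be bounded (Theorem \ref{comb}).
\item[(ii)] For i.i.d.\ data, one monotone test in $\Cl$ has efficiency at least $1-12\eps$ at all $m$ design points (Theorem \ref{main}). This is the main result. It is non-asymptotic and uses at most two probability ratios per hypothesis.
\item[(iii)] The number $\eps$ gives the true worst-case loss, up to absolute constant factors and a term of the order of the largest level (Theorem \ref{sharp}). The CSPRT and the matrix test do not in general reach this precision (Theorem \ref{corner}).
\item[(iv)] For composite hypotheses, the factor $2$ lost in the bound $\alpha_{i+1}+\beta_i$ is removed (Theorem \ref{total}).
\end{enumerate}

Section \ref{s2} defines $\eps$. Section \ref{s3} shows how to control the risks of a combination of one-sided rules. Section \ref{s4} presents the test and its properties. Section \ref{s5} treats dependent data and hypotheses without an ordering, and Section \ref{s6} concludes. The proofs are collected in the appendices.

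The following conventions apply. The largest of the levels in (\ref{risk}) is $\delta$ and the smallest is $\underline\delta$. Products and inequalities of vectors are coordinatewise, and $\lambda\cdot x$ is the inner product. Integrals of likelihoods are taken over the sample space with respect to the dominating measure. In the \emph{i.i.d.\ case} the sequence is infinite and distinct parameter values give distinct laws. Except in Theorem \ref{matrix}, the likelihood is assumed \emph{unimodal}. This means that for each $n$ there is a statistic $\widehat\theta_n\in[-\infty,\infty]$ such that, at every sample point, $f_n$ is non-decreasing on $\{\theta\in\Theta:\theta\le\widehat\theta_n\}$ and non-increasing on $\{\theta\in\Theta:\theta\ge\widehat\theta_n\}$.

\section{Unimodality and Likelihood Exponents}\label{s2}

In (\ref{risk}), the level $\alpha_j$ is shared by the decisions $j,j+1,\dots,m-1$. We need to know how little of it the distant decisions use. Let $a,b,c\in\Theta$, with $b$ strictly between $a$ and $c$ in either order. We call $\rho\ge0$ an \emph{exponent} of $(a,b,c)$ if, for all $n$,
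\begin{equation}\label{expo}
f_n(a)\le f_n(b)\left(\frac{f_n(b)}{f_n(c)}\right)^{\rho}\qquad\text{whenever } f_n(b)<f_n(c).
\end{equation}
Any smaller non-negative number is then an exponent too.

\begin{theorem}\label{three}
For every such triple the following hold.

(I) Zero is an exponent.

(II) Suppose that each $\ln f_n(\theta)$ is a concave function of $u(\theta)$, where $u$ is a fixed strictly monotone function and the value $-\infty$ is allowed. Then $|u(b)-u(a)|/|u(c)-u(b)|$ is an exponent.

(III) In the i.i.d.\ case with positive densities, unimodality alone implies that there is a positive exponent.
\end{theorem}

The proof is in Appendix \ref{A}. Statement (II) covers one-parameter exponential families, location families with a log-concave density, and sampling without replacement.

For distinct $j,k\in\{1,\dots,m-1\}$, let $\rho_{jk}$ be an exponent of $(\theta_j',\theta_k',\vartheta_k)$ if $k>j$, and of $(\theta_j'',\theta_k'',\vartheta_{k-1})$ if $k<j$. We call $\eps$ \emph{admissible} if $\eps\ge\delta$ and
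\begin{equation}\label{adm}
\sum_{k>j}\alpha_k\Big(\frac{\alpha_k}{\eps}\Big)^{\rho_{jk}}\le\eps\alpha_j,\qquad
\sum_{k<j}\beta_k\Big(\frac{\beta_k}{\eps}\Big)^{\rho_{jk}}\le\eps\beta_j,\qquad j=1,\dots,m-1 .
\end{equation}
The left sides are continuous and non-increasing in $\eps$, so there is a least admissible number $\eps^*$. If all $\rho_{jk}\ge\rho>0$, then substitution in (\ref{adm}) gives
\begin{equation}\label{power}
\eps^*\le(m\delta/\underline\delta)^{1/(1+\rho)}\,\delta^{\rho/(1+\rho)} .
\end{equation}
For $m\ge3$ equally spaced simple hypotheses with log-concave likelihood, take $\rho_{jk}=|j-k|$. If all levels equal $\delta$, summing a geometric series gives, whatever the value of $m$,
\begin{equation}\label{root}
\sqrt\delta\le\eps^*\le\sqrt\delta+\delta .
\end{equation}

\section{Principle of Combining One-sided Rules}\label{s3}

To the hypothesis $\Hy_i$ we attach
\[
R_{i,n}=\left(\frac{f_n(\theta_i')}{f_n(\vartheta_i)},\ \frac{f_n(\theta_{i+1}'')}{f_n(\vartheta_i)}\right),\qquad
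\ba_i=(\alpha_i,\beta_{i+1}),\qquad B_i=\{x:0\le x<\ba_i/\eps\}.
\]
The first coordinate is omitted for $i=0$ and the second for $i=m-1$. The ratios are set to $\infty$ if $f_n(\vartheta_i)=0$.

We also need a decision for a fixed sample size $n$. Say that $j$ is \emph{passed} if $\widehat\theta_n\ge\theta_j''$, or if $\theta_j'<\widehat\theta_n<\theta_j''$ and $f_n(\theta_j'')>f_n(\theta_j')$. Let $d_n$ be the largest passed index, or $0$ if there is none. Put
\[
h_n=\max_j\int\min\{f_n(\theta_j'),f_n(\theta_j'')\},\qquad n_0=\inf\{n\ge1:h_n\le\eps\underline\delta\}.
\]

\begin{theorem}\label{comb}
Let the observations have arbitrary dependence.

(I) The class $\Cl$ is non-empty for every choice of levels if and only if $\inf_nh_n=0$. In that case it always contains a monotone test with bounded sample size.

(II) Let $\eps<1/2$ be admissible and $n_0<\infty$. Let $T_0,\dots,T_{m-1}$ be stopping times, possibly infinite, such that
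\begin{equation}\label{local}
R_{i,T_i}\in B_i\ \text{ on }\{T_i<\infty\},\qquad
\E_{\vartheta_i}[R_{i,T_i};\,T_i<\infty]\le(1-2\eps)\ba_i .
\end{equation}
Put $N=\min\{T_0,\dots,T_{m-1},n_0\}$. Let $d$ be the least $i$ with $T_i=N$, or $d_{n_0}$ if there is no such $i$. Then $(N,d)$ is a monotone member of $\Cl$.
\end{theorem}

The proof is in Appendix \ref{B}. By (I), Chen's termination assumption implies $\inf_nh_n=0$. The converse fails. Let $\Theta=\{-1,0,1\}$, $\theta_1'=-1$, $\theta_1''=1$, and let the $X_n$ be i.i.d.\ and uniform on the set $\{0,\theta\}$. The likelihood is unimodal and $h_n=2^{-n}$. Under $\theta=0$, however, $\Upsilon_{n,1}=1$ for all $n$, so the CSPRT never stops.

\section{Convex Consecutive Tests}\label{s4}

This section concerns the i.i.d.\ case. Here $h_n\le h^n$, where $h\in(0,1)$ is any upper bound for the integrals $\int\sqrt{f_1(\theta_j')f_1(\theta_j'')}$.

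\subsection{Tests on Multiple Composite Hypotheses}

For non-negative vectors $\lambda$ and $x$ of the dimension of $R_{i,1}$, define
\begin{equation}\label{iter}
v_0(x)=0,\qquad v_{k+1}(x)=\min\big\{\lambda\cdot x,\ 1+\E_{\vartheta_i}v_k(xR_{i,1})\big\},
\end{equation}
and let $D_{i,\lambda}=\{x\ge0:\lim_kv_k(x)=\lambda\cdot x\}$. This set is convex, and its dimension is at most two for every $m$. The \emph{convex consecutive test} is the following.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{\it Before sampling, draw vectors $\lambda_0,\dots,\lambda_{m-1}$, each from a distribution on at most four points. Stop at the first $n\le n_0$ such that $R_{i,n}\in D_{i,\lambda_i}\cap B_i$ for some $i$, and accept $\Hy_i$ for the least such $i$. If there is no such $n$, stop at $n_0$ with decision $d_{n_0}$.}}
\medskip

\begin{theorem}\label{main}
Let $\eps<1/12$ be admissible. The distributions of the $\lambda_i$ can be chosen so that the following hold.

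(I) The test is a monotone member of $\Cl$.

(II) On every sample path, $N\le n_0\le\lceil\ln(\eps\underline\delta)/\ln h\rceil$.

(III) For all $i=0,\dots,m-1$ simultaneously,
\[
(1-12\eps)\,\E_{\vartheta_i}N\le n_i^* .
\]
\end{theorem}

The proof is in Appendix \ref{C}. Consider a fixed model with positive densities or log-concave likelihood, and let $\delta\to0$ with $\delta/\underline\delta$ bounded. Theorem \ref{three} provides a common exponent $\rho>0$, and then (\ref{power}), (II) and (III) give
\[
\E_{\vartheta_i}N-n_i^*=O\big(\delta^{\rho/(1+\rho)}\ln(1/\delta)\big),\qquad i=0,\dots,m-1 .
\]

Running one-sided rules in parallel is the idea of Armitage and Lorden, and one-sided optimal stopping problems like the one solved by (\ref{iter}) underlie Lorden's analysis \cite{Lor}. Lagrange multipliers are also a standard tool here \cite{Nov}. We replace renewal asymptotics by two restarting inequalities, Lemmas \ref{L1} and \ref{L3}, and we use the boxes $B_i$ to limit the risk of distant decisions.

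\subsection{Sharpness of the Efficiency Bound}

\begin{theorem}\label{sharp}
Let $m$, the levels and the points $\theta_j',\theta_j'',\vartheta_i$ be arbitrary, and let $\Theta$ consist of these points. Compute $\eps^*$ from the exponents of Theorem \ref{three}(II) with $u(\theta)=\theta$, and suppose that $\eps^*<1/12$. There is an i.i.d.\ model on a finite alphabet, with likelihood log-concave in $\theta$, in which every test in $\Cl$ satisfies
\[
\max_i\frac{\E_{\vartheta_i}N}{n_i^*}\ge1+\frac{\eps^*}{3}-8\delta .
\]
\end{theorem}

The proof is in Appendix \ref{D}. Together with Theorem \ref{main}, it places the worst-case relative excess of the best test between $\eps^*/3-8\delta$ and $12\eps^*/(1-12\eps^*)$. This measures how far the Wald--Wolfowitz property fails for $m\ge3$. For equally spaced hypotheses and equal levels the order is $\sqrt\delta$, by (\ref{root}). For three simple hypotheses and equal levels it is $\delta^\kappa$, where $\kappa$ is the smaller of the two gaps divided by their sum.

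\subsection{Tests with a Prescribed Risk of Rejection}

The design problem in \cite{Chen}, with a common risk $\gamma$, is to ensure
\begin{equation}\label{req}
\Prb_\theta\{d\ne i\}\le\gamma\qquad\text{for all }\theta\in\varTheta_i\text{ and all }i .
\end{equation}
Chen's bound requires $\alpha_{i+1}+\beta_i\le\gamma$. For composite hypotheses this splitting is unnecessary.

\begin{theorem}\label{total}
Suppose that every triple has a positive exponent and that none of $\varTheta_1,\dots,\varTheta_{m-2}$ is a single point. There is $\kappa>0$ with the following property. For all small $\gamma$, a convex consecutive test whose levels all equal $\gamma(1-O(\gamma^\kappa))$ satisfies (\ref{req}), and
\[
\E_{\vartheta_i}N\le\E_{\vartheta_i}N'+\gamma^\kappa
\]
for every $i$ and every test $(N',d')$ satisfying (\ref{req}).
\end{theorem}

The proof is in Appendix \ref{Ea}.

\subsection{Comparison with Constant Thresholds}

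One may ask whether the known tests already have this precision. Consider three simple hypotheses $\theta=-10,0,10$ on the mean of a normal law with unit variance. The CSPRT with all parameters equal to $\gamma$ then coincides with the matrix test of Armitage and Lorden with all thresholds $1/\gamma$.

\begin{theorem}\label{corner}
In this model let $\gamma=\exp(0.05-50k)$, $k\in\mathbb N$. Define $\Cl$ by taking as levels the actual error probabilities of the CSPRT. There is $c>0$ such that, for all large $k$, the expected sample size of the CSPRT at $\theta=0$ is at least
\[
n_1^*+c/\sqrt{\ln(1/\gamma)} .
\]
That of a convex consecutive test in the same class is $n_1^*+O(\gamma^{1/3})$.
\end{theorem}

The proof is in Appendix \ref{F}. Thus Lorden's $o(1)$ cannot in general be sharpened to a power of the risk without changing the test.

\section{Dependent Observations and Unordered Hypotheses}\label{s5}

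For dependent data an additive form of Theorem \ref{main} holds. It is an existence statement and does not describe the stopping regions.

\begin{theorem}\label{dep}
Let the observations have arbitrary dependence, let $\eps<1/2$ be admissible and let $n_0<\infty$. Some monotone test in $\Cl$ satisfies $N\le n_0$ and $\E_{\vartheta_i}N\le n_i^*+7\eps n_0$ for all $i$.
\end{theorem}

The proof is in Appendix \ref{G}. If each wrong decision has its own level, as in Lorden's setting, then unimodality is not needed and the loss is smaller.

\begin{theorem}\label{matrix}
Let the observations be i.i.d.\ with one of $m$ arbitrary distinct laws. Let $a_{ji}>0$ for $j\ne i$, with $\sum_{i\ne j}a_{ji}\le\gamma<1/8$ for every $j$. Among the tests with $\Prb_j\{d=i\}\le a_{ji}$ for all $j\ne i$, there is one with bounded sample size such that $(1-8\gamma)\E_iN\le\E_iN'$ for every $i$ and every other such test $(N',d')$.
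\end{theorem}

The proof is in Appendix \ref{H}. For fixed laws it gives an additive excess of $O(\gamma\ln(1/\min a_{ji}))$.

\section{Conclusion}\label{s6}

Under a unimodal likelihood, Chen's risk guarantees can be combined with a bounded sample size and, for i.i.d.\ data, with efficiency $1-O(\eps^*)$ under all hypotheses at once. The order of this bound cannot be improved over the class of log-concave models. The efficiency refers to the chosen design points, and the acceptance regions come from an iteration rather than a closed formula. The model in Theorem \ref{sharp} depends on the levels, so a particular fixed model may allow a higher power of the risk.

\appendix

\section{Proof of Theorem \ref{three}}\label{A}

Unimodality gives
\begin{equation}\label{qc}
f_n(b)\ge\min\{f_n(a),f_n(c)\},
\end{equation}
which implies (I). For (II), write $u(b)=tu(a)+(1-t)u(c)$ with $0<t<1$. Concavity gives $f_n(b)\ge f_n(a)^tf_n(c)^{1-t}$. This yields (\ref{expo}) with $\rho=(1-t)/t$, which is the stated ratio.

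For (III) we use a separation argument of a kind familiar from the aggregation of single-crossing functions; compare \cite{QS}. Let $f(x;\theta)$ be the density of one observation and put
\[
w(x)=\left(\ln\frac{f(x;a)}{f(x;b)},\ \ln\frac{f(x;c)}{f(x;b)}\right).
\]
By (\ref{qc}), no finite sum of such vectors, with repetitions allowed, lies in the open positive quadrant. By scaling and rational approximation, the convex cone they generate also misses that quadrant. Hence there are $s,t\ge0$, not both zero, with $sw_1(x)+tw_2(x)\le0$ for all $x$.

If $t=0$, then $f(\cdot;a)\le f(\cdot;b)$, so these two laws coincide, which is excluded. Likewise $s\ne0$. Summing over the sample gives (\ref{expo}) with $\rho=t/s>0$. \qed

\section{Proof of Theorem \ref{comb}}\label{B}

Call a test \emph{oriented} if, for every $j$, the event $d\ge j$ implies $\widehat\theta_N>\theta_j'$ and the event $d<j$ implies $\widehat\theta_N<\theta_j''$. An oriented test is monotone, by the argument used in \cite{Chen}. Indeed,
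\[
\Prb_\theta\{d\ge j\}=\sum_n\int\varphi_nf_n(\theta),
\]
where $\varphi_n$ is the conditional probability of $\{N=n,d\ge j\}$ given the first $n$ observations. It does not depend on $\theta$, and wherever it is positive, $f_n$ is non-decreasing on $\theta\le\theta_j'$. The event $d<j$ is symmetric. So for an oriented test it suffices to check (\ref{risk}) at $\theta_j'$ and $\theta_j''$.

\subsection{Proof of Statement (I)}

If $j+1$ is passed, then $\widehat\theta_n>\theta_{j+1}'\ge\theta_j''$, so $j$ is passed. Thus $d_n\ge j$ exactly when $j$ is passed, and the test $(n,d_n)$ is oriented. If $j$ is passed then $f_n(\theta_j')\le f_n(\theta_j'')$, and otherwise $f_n(\theta_j'')\le f_n(\theta_j')$. Therefore
\begin{equation}\label{fixed}
\Prb_{\theta_j'}\{d_n\ge j\}\le h_n,\qquad \Prb_{\theta_j''}\{d_n<j\}\le h_n .
\end{equation}
So $(n,d_n)$ is a monotone member of $\Cl$ whenever $h_n\le\underline\delta$.

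Conversely, let $(N,d)\in\Cl$. Splitting the integral along $\{N\le n,d\ge j\}$ and its complement gives $h_n\le2\delta+\max_j\Prb_{\theta_j''}\{N>n\}$. Hence $\inf_nh_n\le2\delta$, and $\delta$ is arbitrary.

\subsection{Proof of Statement (II)}

All coordinates of points of $B_k$ are less than $1$. If the test stops at $T_k$ with $k\ge j$, then $f_N(\theta_k')<f_N(\vartheta_k)$, so $\widehat\theta_N>\theta_k'\ge\theta_j'$. The case $k<j$ is symmetric, and $d_{n_0}$ was treated above. Hence the test is oriented.

Since $f_{T_k}(\vartheta_k)>0$ on $\{T_k<\infty\}$, a change of measure gives
\[
\Prb_{\theta_j'}\{T_k<\infty\}=\E_{\vartheta_k}\left[\frac{f_{T_k}(\theta_j')}{f_{T_k}(\vartheta_k)};\,T_k<\infty\right].
\]
For $k=j$ this is at most $(1-2\eps)\alpha_j$. For $k>j$, let $x<\alpha_k/\eps$ be the first coordinate of $R_{k,T_k}$. By (\ref{expo}) the integrand is at most $x(\alpha_k/\eps)^{\rho_{jk}}$, so
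\begin{equation}\label{far}
\Prb_{\theta_j'}\{T_k<\infty\}\le\alpha_k(\alpha_k/\eps)^{\rho_{jk}} .
\end{equation}
Adding these bounds and using (\ref{adm}) and (\ref{fixed}), we obtain
\begin{equation}\label{sum}
\Prb_{\theta_j'}\{d\ge j\}\le(1-2\eps)\alpha_j+\eps\alpha_j+\eps\alpha_j=\alpha_j .
\end{equation}
The same argument with second coordinates and the times $T_{k-1}$, $k\le j$, gives $\Prb_{\theta_j''}\{d<j\}\le\beta_j$. \qed

\section{Proof of Theorem \ref{main}}\label{C}

The three lemmas below concern a single i.i.d.\ law $\Prb$. Let $R_n=(R_n^1,\dots,R_n^r)$ be the likelihood ratios of $r$ other laws with respect to it. Then $R_n$ is a product of i.i.d.\ vectors, and each coordinate is a non-negative supermartingale starting from $1$.

A \emph{rule} is a randomized stopping time $T\ge1$ with $\E T<\infty$. To \emph{run a copy} of $T$ is to apply it to the subsequent observations with fresh randomization. This adds an independent copy of $T$ to the time and multiplies the ratios by the corresponding copy of $R_T$. For $\bb>0$ put
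\[
V(\bb)=\inf\{\E T:\ T\text{ is a rule and }\E R_T<\bb\}.
\]
This number is finite. Indeed, the first time $T$ with $R_T\le\bb/2$ satisfies
\[
\Prb\{T>n\}\le\sum_s(2/b_s)^{1/2}\big(\E\sqrt{R_1^s}\big)^n,
\]
and $\E\sqrt{R_1^s}<1$ because the laws are distinct.

\begin{lemma}\label{L1}
Let $\sigma,\eta>0$ with $\sigma+6\eta<1$, and let all coordinates of $\ba$ lie in $(0,\eta]$. Let $N$ be a rule and $A$ an event determined at time $N$, with $\Prb(A^c)\le2\eta$ and $\E[R_N;A]\le\ba$. Then
\[
\E N\ge(1-\sigma-6\eta)\,V((1-\sigma)\ba).
\]
\end{lemma}

\begin{proof}
Put $\bb=(1-\sigma)\ba$ and $p=\sigma+2\eta$. Take any rule $T$ with $\E R_T<\bb$, and define $T'$ as follows. First run $N$. On $A^c$, run two copies of $T$. Finally, independently and with probability $p$, run one more copy. Since $\E[R_N;A^c]\le1$,
\[
\E R_{T'}\le(\ba+\ba^2)(1-p+p\ba)\le(1+\eta)(1-p+p\eta)\ba=(1-\sigma-\eta+p\eta^2)\ba<\bb .
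\]
Hence $V(\bb)\le\E T'\le\E N+(4\eta+p)\E T$. Let $\E T$ decrease to $V(\bb)$.
\end{proof}

Define $v_k$ and $D_\lambda$ as in (\ref{iter}), using $\Prb$ and $R_1$. Let $S_\lambda=\inf\{n\ge1:R_n\in D_\lambda\}$.

\begin{lemma}\label{L2}
The set $D_\lambda$ is convex, and $0\le y\le x\in D_\lambda$ implies $y\in D_\lambda$. For every $\bb>0$ and $\eta>0$ there is a random $\lambda$, independent of the data and taking at most $r+2$ values, such that $S=S_\lambda$ satisfies $\E R_S<\bb$ and $\E S\le(1+\eta)V(\bb)$.
\end{lemma}

\begin{proof}
By induction the $v_k$ increase with $k$. Their limit satisfies $v(x)=\min\{\lambda\cdot x,1+\E v(xR_1)\}$ by monotone convergence. The functions $g_k(x)=\lambda\cdot x-v_k(x)$ obey
\[
g_{k+1}(x)=\max\Big\{0,\ \sum_s\lambda_sx_s(1-\E R_1^s)-1+\E g_k(xR_1)\Big\}.
\]
By induction they are non-negative, convex and non-decreasing in each coordinate. So is their limit, whose zero set is $D_\lambda$. This proves the first assertion.

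Next we show that $S_\lambda$ minimizes $\E[T+\lambda\cdot R_T]$ over all rules. Put $c=1+\E v(R_1)$. The process $n+v_{k+1-n}(R_n)$, $1\le n\le k+1$, is a submartingale. Its value at time $T\wedge(k+1)$ is at most $T+\lambda\cdot R_T$, because $v_0=0$. Thus $1+\E v_k(R_1)\le\E[T+\lambda\cdot R_T]$, and letting $k\to\infty$ gives $c\le\E[T+\lambda\cdot R_T]$. On the other hand, $n+v(R_n)$, $n\ge1$, stopped at $S_\lambda$, is a non-negative martingale with mean $c$. Hence $\E S_\lambda\le c$, and Fatou's lemma gives $\E[S_\lambda+\lambda\cdot R_{S_\lambda}]\le c$.

Let $\mathcal K\subseteq\mathbb R^{r+1}$ be the convex hull of the points $(\E S_\lambda,\E R_{S_\lambda})$, plus the non-negative orthant. We claim that $z=(\E T,\E R_T)$ lies in the closure of $\mathcal K$ for every rule $T$. Otherwise some $w=(w_0,\dots,w_r)\ge0$ satisfies $w\cdot z<\inf_{y\in\mathcal K}w\cdot y$. The points of $\mathcal K$ are non-negative, so this inequality survives a small increase of $w_0$. We may therefore normalize $w_0=1$. This contradicts the optimality of $S_\lambda$ for $\lambda=(w_1,\dots,w_r)$.

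Now choose $T$ with $z<((1+\eta)V(\bb),\bb)$. By the claim, some convex combination of the points $(\E S_\lambda,\E R_{S_\lambda})$ satisfies the same inequality. By Carath\'eodory's theorem, $r+2$ points suffice.
\end{proof}

\begin{lemma}\label{L3}
Let $r\le2$ and $0<\bb\le\ba$, where all coordinates of $\ba$ are at most $\eps\le1/7$. Let $\lambda$ and $S$ be as in Lemma \ref{L2}, and put $B=\{x:0\le x<\ba/\eps\}$. The first entrance time $T$ of $R_n$ into $D_\lambda\cap B$ satisfies $\E T\le(1+3\eps)\E S$ and $\E R_T<\bb$.
\end{lemma}

\begin{proof}
After $S$, run successive copies of $S$. Let $Y_k$ be the product of the ratio vectors of the first $k$ copies, with $Y_0=1$. It is independent of $(\lambda,R_S)$, and $\E Y_k^s\le\eps^k$. Let $K$ be the least $k\ge0$ with $R_SY_k\in D_\lambda\cap B$, where $\lambda$ is the original draw. Markov's inequality gives $\Prb\{K>0\}\le2\eps$.

Let $k\ge1$ and suppose $K>k$. If $R_SY_k\notin D_\lambda$, then $Y_k^s>1$ for some $s$, by the first assertion of Lemma \ref{L2}. Otherwise $R_S^sY_k^s\ge a_s/\eps$ for some $s$. By independence and Markov's inequality,
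\[
\Prb\{K>k\}\le\Prb\{K>0\}\cdot2\eps^k+2\eps^{k+1}\le6\eps^{k+1}.
\]
Hence $\E K\le2\eps+6\eps^2/(1-\eps)\le3\eps$.

The time $T$ is no later than the end of the $K$-th copy, and $\{K>k\}$ is independent of copy $k+1$. Therefore $\E T\le(1+\E K)\E S$. Finally $T\ge S$, so optional stopping gives $\E R_T\le\E R_S<\bb$.
\end{proof}

To prove the theorem, fix $i$ and take $\Prb=\Prb_{\vartheta_i}$, $R_n=R_{i,n}$, $\ba=\ba_i$ and $\bb=(1-2\eps)\ba_i$. Choose $\lambda_i$ by Lemma \ref{L2} with $\eta=\eps$. Let $T_i$ be the first entrance time into $D_{i,\lambda_i}\cap B_i$. By Lemma \ref{L3} it satisfies (\ref{local}), so Theorem \ref{comb} gives (I). Statement (II) follows from $h_n\le h^n$. Moreover,
\begin{equation}\label{upper}
\E_{\vartheta_i}N\le\E_{\vartheta_i}T_i\le(1+3\eps)(1+\eps)V(\bb).
\end{equation}

Let $(N',d')\in\Cl$ have $\E_{\vartheta_i}N'<\infty$, and put $A=\{d'=i\}$. By (\ref{risk}), $\Prb(A^c)\le2\delta\le2\eps$. By a change of measure and (\ref{risk}), $\E[R_{N'};A]\le\ba_i$. Lemma \ref{L1} with $\sigma=2\eps$ and $\eta=\eps$ now gives $n_i^*\ge(1-8\eps)V(\bb)$. Since $(1-12\eps)(1+3\eps)(1+\eps)\le1-8\eps$, statement (III) follows. \qed

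\section{Proof of Theorem \ref{sharp}}\label{D}

Write $\eps=\eps^*$. If $\eps=\delta$, the asserted bound is below $1$ and the model $X_n=\theta$ will do. Otherwise one of the inequalities (\ref{adm}) is an equality. Reflecting the parameter if necessary, we may assume that for some $j$
\begin{equation}\label{eq}
\sum_{k>j}\alpha_k(\alpha_k/\eps)^{\rho_{jk}}=\eps\alpha_j .
\end{equation}

\emph{The model.} Put $w_j=1/2$ and $w_k=\eps$ for $k>j$. Introduce symbols $z_j,\dots,z_{m-1}$ with probabilities
\[
f(z_k;\theta)=w_k\,(\alpha_k/w_k)^{(\vartheta_k-\theta)/(\vartheta_k-\theta_k')}\quad\text{for }\theta_j'\le\theta\le\vartheta_k,
\]
and $f(z_k;\theta)=0$ for other $\theta$. This function is non-decreasing on $\theta\le\vartheta_k$, and
\[
f(z_k;\vartheta_k)=w_k,\qquad f(z_k;\theta_k')=\alpha_k,\qquad f(z_k;\theta_l')=\alpha_k(\alpha_k/\eps)^{\rho_{lk}}\quad(j\le l<k).
\]
Let $\theta\in\varTheta_i$. The symbols $z_k$ with $k<i$ have probability zero, and $z_i$, if present, has probability at most $1/2$. The symbols with $k>i$ have total probability at most $(1+\eps)\alpha_{i+1}\le2\delta$, by comparison with $\theta_{i+1}'$ and (\ref{adm}). So a mass of at least $1/3$ remains. Assign it to a symbol $e_\theta$ that is impossible under all other parameter values. Each $\ln f(x;\cdot)$ is affine on an interval and $-\infty$ outside it, so all likelihoods are log-concave.

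\emph{The individual minima.} Fix $k\ge j$. Accept $\Hy_k$ at once if $X_1=z_k$. Otherwise stop at the first symbol $e_\theta$ and decide correctly. This test belongs to $\Cl$, since $f(z_k;\theta)\le\alpha_l$ when $\theta\le\theta_l'$ and $l\le k$, while $f(z_k;\theta)=0$ when $\theta>\vartheta_k$. Under $\vartheta_k$ it goes beyond the first observation with probability at most $2\delta$, and it then needs at most three more on average. Hence $n_k^*\le1+6\delta$.

\emph{An arbitrary test.} Let $(N,d)\in\Cl$. Let $q_k$ be the conditional probability of $\{N=1,d\ge j\}$ given $X_1=z_k$, and put $q=\min_{k>j}q_k$. The constraint at $\theta_j'$ and (\ref{eq}) give $q_j\alpha_j+q\eps\alpha_j\le\alpha_j$, that is, $1-q_j\ge q\eps$.

For $k\ge j$ we have $\Prb_{\vartheta_k}\{d<j\}\le\delta$, and so
\[
\E_{\vartheta_k}N\ge1+\Prb_{\vartheta_k}\{N>1\}\ge1+w_k(1-q_k)-\delta .
\]
The largest of the numbers $w_k(1-q_k)$ is at least $\max\{q\eps/2,(1-q)\eps\}\ge\eps/3$. For the corresponding $k$,
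\[
\frac{\E_{\vartheta_k}N}{n_k^*}\ge\frac{1+\eps/3-\delta}{1+6\delta}\ge1+\frac\eps3-8\delta ,
\]
as required. \qed

\section{Proof of Theorem \ref{total}}\label{Ea}

For $0<i<m-1$, choose $s_i,t_i\in\varTheta_i$ with $s_i<\theta_{i+1}'$ and $t_i>\theta_i''$, such that every $\theta\in\varTheta_i$ satisfies $\theta\le s_i$ or $\theta\ge t_i$. If $\varTheta_i$ has a point other than its two endpoints, take it for both. Otherwise take $s_i=\theta_i''$ and $t_i=\theta_{i+1}'$.

Let $\rho>0$ be a common exponent of the triples in (\ref{adm}) and of all the triples $(s_i,\theta_{i+1}',\vartheta_{i+1})$ and $(t_i,\theta_i'',\vartheta_{i-1})$. Put
\[
\eps=(m\gamma^\rho)^{1/(1+\rho)},\qquad\delta=\gamma/(1+3\eps),
\]
and let all levels equal $\delta$. Then $m(\delta/\eps)^\rho\le\eps$, so $\eps$ is admissible. Let $\gamma$ be so small that $\eps<1/15$, and take the test of Theorem \ref{main}.

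For $i=0$ and $i=m-1$, (\ref{req}) follows from (\ref{risk}). For the other $i$, the argument for (\ref{far}) gives $\Prb_{s_i}\{T_{i+1}<\infty\}\le\delta(\delta/\eps)^\rho\le\eps\delta$. The remaining part of $\{d>i\}$ comes from the times $T_k$ with $k>i+1$ and from $d_{n_0}$. Since the test is oriented, this part is no more likely under $s_i$ than under $\theta_{i+1}'$, where its probability is at most $2\eps\delta$, as in (\ref{sum}). By monotonicity, for $\theta\in\varTheta_i$ with $\theta\le s_i$,
\[
\Prb_\theta\{d\ne i\}\le\Prb_\theta\{d<i\}+\Prb_{s_i}\{d>i\}\le\delta+3\eps\delta=\gamma .
\]
The case $\theta\ge t_i$ is symmetric. This proves (\ref{req}).

Let $(N',d')$ satisfy (\ref{req}), with $\E_{\vartheta_i}N'<\infty$. Since $\theta_i'\in\varTheta_{i-1}$ and $\theta_{i+1}''\in\varTheta_{i+1}$, Lemma \ref{L1} applies with $A=\{d'=i\}$, $\sigma=5\eps$, $\eta=\eps$ and all coordinates of $\ba$ equal to $\gamma$. We have $(1-5\eps)\gamma\le(1-2\eps)\delta$, and $V$ is non-increasing. Hence $\E_{\vartheta_i}N'\ge(1-11\eps)V(\bb)$, with $\bb$ as in (\ref{upper}). It follows that $\E_{\vartheta_i}N'\ge(1-15\eps)\E_{\vartheta_i}N$. The excess is thus at most $15\eps n_0=O(\eps\ln(1/\gamma))$, and any $\kappa\in(0,\rho/(1+\rho))$ works. \qed

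\section{Proof of Theorem \ref{corner}}\label{F}

Let $W_n=X_1+\dots+X_n$ and $R_n^\pm=f_n(\pm10)/f_n(0)=\exp(\pm10W_n-50n)$. Since $R_n^+R_n^-\le1$, the CSPRT $(N,d)$ accepts $\Hy_1$ when both ratios are at most $\gamma$, and accepts an outer hypothesis when the corresponding ratio reaches $1/\gamma$. In the normal model every CSPRT terminates, is monotone, and satisfies (\ref{risk}) at its nominal parameters \cite[Theorems 3 and 8]{Chen}. We have
\[
\ln(R_n^\pm/\gamma)=\pm10W_n-50(n-k)-0.05 .
\]
So $\Hy_1$ cannot be accepted before time $k$, and acceptance at time $k$ requires $|W_k|\le0.005$. Define the disjoint events
\[
G=\{N\ge k,\ |W_k|\le0.005\},\qquad F^\pm=\{N>k,\ 5.005<\pm W_{k+1}\le5.015\}.
\]
On $G$ the test accepts $\Hy_1$ at time $k$, and both ratios are at least $e^{-0.1}\gamma$. On $F^\pm$ we have $\gamma<R_{k+1}^\pm\le e^{0.1}\gamma$ and $R_{k+1}^\mp\le e^{-100}\gamma$, so $N\ge k+2$.

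Outside $\{d\ne1\}$, which has $\Prb_0$-probability at most $2\gamma$, the event $G$ contains $\{|W_k|\le0.005\}$, and $F^\pm$ contains $\{1\le\pm W_k\le2,\ 5.005<\pm W_{k+1}\le5.015\}$. Hence all three events have probability at least a constant times $k^{-1/2}$. Thinning them by independent coins, we may assume that $\Prb_0(G)=3p$ and $\Prb_0(F^\pm)=2p$, where $p=c_1k^{-1/2}$ and $c_1>0$.

Modify the test as follows. On $F^\pm$, stop at time $k+1$ and accept $\Hy_1$. On $G$, run a new CSPRT on the subsequent data, with $\alpha_1=\beta_2=0.01$ and $\alpha_2=\beta_1=\xi$, and adopt its decision. The new CSPRT has stopped by its $n$-th step if its partial sum lies in $[-4n,4n]$. Its mean length under $\Prb_0$ is therefore at most $1+2\sum_{n\ge1}e^{-8n}<1.01$. So the modification lowers $\E_0N$ by at least $4p-3.03p$.

We check that no risk increases. The change in $\Prb_{10}\{d<2\}$ is at most
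\[
\Prb_{10}(F^+\cup F^-)-0.99\,\Prb_{10}(G)\le p\gamma\big(2e^{0.1}+2e^{-100}-2.97e^{-0.1}\big)<0 .
\]
For $\theta\le0$, the change in $\Prb_\theta\{d=2\}$ is at most $\xi-\Prb_\theta(F^+\cap\{d=2\})$. The last probability refers to the original test, is positive, and does not depend on $\xi$. So this change is negative for small $\xi$. The other two constraints are symmetric. The modified test is therefore in $\Cl$, and $n_1^*\le\E_0N-0.97p$.

For the last assertion, note that the levels defining $\Cl$ are positive and at most $\gamma$, and that $\alpha_1=\beta_2\ge\Prb_{10}(G)\ge p\gamma$. Since $\rho_{12}=\rho_{21}=1$, the number $\eps=\sqrt{\gamma/p}$ is admissible. Also $n_1^*\le\E_0N=O(k)$, because $N\le n$ whenever $n\ge5k$ and $|W_n|\le4n$. Theorem \ref{main} gives an excess of $O(k^{5/4}\sqrt\gamma)=O(\gamma^{1/3})$. \qed

\section{Proof of Theorem \ref{dep}}\label{G}

By Appendix \ref{B}, $(n_0,d_{n_0})\in\Cl$, so $n_i^*<\infty$. For each $i$ choose $(N^i,d^i)\in\Cl$ with $\E_{\vartheta_i}N^i\le n_i^*+\eps$. Put $T_i=N^i$ if $d^i=i$, $R_{i,N^i}\in B_i$, and an independent coin with success probability $1-2\eps$ succeeds. Otherwise put $T_i=\infty$.

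A change of measure gives $\E_{\vartheta_i}[R_{i,N^i};d^i=i]\le\ba_i$. Hence (\ref{local}) holds, and Markov's inequality gives $\Prb_{\vartheta_i}\{d^i=i,R_{i,N^i}\notin B_i\}\le2\eps$. Thus $\Prb_{\vartheta_i}\{T_i=\infty\}\le2\delta+2\eps+2\eps\le6\eps$. The test of Theorem \ref{comb}(II) satisfies $N\le N^i+n_0\mathbf 1\{T_i=\infty\}$, so $\E_{\vartheta_i}N\le n_i^*+\eps+6\eps n_0$. \qed

\section{Proof of Theorem \ref{matrix}}\label{H}

Lemmas \ref{L1} and \ref{L2} do not use unimodality. For each $i$, apply them to $\Prb_i$, the $m-1$ other laws and $\ba=(a_{ji})_{j\ne i}$, with $\sigma=\eta=\gamma$ and $\bb=(1-\gamma)\ba$. Lemma \ref{L1} gives $\E_iN'\ge(1-7\gamma)V(\bb)$ for every competing test. Lemma \ref{L2} gives a rule $S_i$ with $\E_iS_i\le(1+\gamma)V(\bb)$. As in Section \ref{s3}, the ratios are infinite where the likelihood of law $i$ vanishes, so $\Prb_j\{S_i<\infty\}\le(1-\gamma)a_{ji}$ for $j\ne i$.

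The error probabilities of the maximum likelihood decision decrease geometrically with the sample size. Choose $n_1$ for which they are all at most $\gamma\min a_{ji}$. Stop at the first of the times $S_i$ and accept the corresponding hypothesis. If none has occurred by time $n_1$, stop then and decide by maximum likelihood. This test has $\Prb_j\{d=i\}\le a_{ji}$ and $N\le\min\{S_i,n_1\}$. Since $(1-8\gamma)(1+\gamma)\le1-7\gamma$, the theorem follows. \qed

\end{document}
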